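# A Short Proof of the Stability Bounds for Randomized Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elisseeff, Evgeniou and Pontil (2005) bounded the generalization error of a stable randomized algorithm in terms of its empirical and leave-one-out errors. We give a short, self-contained proof of their main theorem, the exponential bound under random uniform stability. Both error estimates are compared with one centered sum, which is controlled by a single covariance inequality. The argument imports no concentration inequality, computes no expected gap and takes no union bound. It recovers the original constants and improves the stability term from order $\sqrt m\,\beta_m$ to order $\sqrt{M\beta_m}$ when $\beta_m$ is large. A sum of the same kind also gives their two bounds under hypothesis stability, with smaller constants.

**Keywords:** stability, randomized learning algorithms, generalization error, leave-one-out error, exponential tilting, subbagging.

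## 1. Introduction

An algorithm whose output depends little on any one example can be evaluated on its own training set. This principle was developed for deterministic algorithms by Devroye and Wagner (1979) and Bousquet and Elisseeff (2002), among others. Elisseeff, Evgeniou and Pontil (2005), abbreviated EEP below, extended it to algorithms that are randomized and need not be symmetric. Their main result is an exponential bound (their Theorem 15), accompanied by two polynomial bounds (their Theorems 9 and 12).

The shortest proof of the exponential bound known to us is still the original one. It computes a mean and a sensitivity for the empirical error, repeats both computations for the leave-one-out error, and joins two applications of the inequality of McDiarmid (1989) by a union bound. Later work gives better rates under uniform stability (Feldman and Vondrák, 2018, 2019; Bousquet et al., 2020), and the optimal order is now known for deterministic algorithms (Nguyen-Cung and Nguyen, 2026a, 2026b). Those proofs are longer, and their constants do not recover the bound of EEP.

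The *aim of this note* is to prove all three theorems, at full strength, by less work and from first principles. For the main theorem we need one pointwise comparison, one sensitivity estimate in the data, and a lemma whose proof is about as long as that of Hoeffding's lemma.

Section 2 recalls the definitions and the results of EEP. Section 3 explains the idea and its sources, and states the slightly stronger results that we obtain. Section 4 applies them to subbagging. The complete proofs are in Appendix A (polynomial bounds) and Appendix B (main theorem), which can be read independently.

## 2. Known Bounds for Randomized Algorithms

The theorems of this section are the statements to be proved. We do not use them.

### 2.1 Basic Notation

The training set $\mathcal D=(z_1,\dots,z_m)\in\mathcal Z^m$ is drawn i.i.d., and $z,z',w$ are further independent points from the same distribution. The algorithm returns $f_{\mathcal D,\mathbf r}$, where the random parameter $\mathbf r$ is independent of all these points. We write $\mathcal D^{\setminus i}$ for $\mathcal D$ with position $i$ left empty, and $\mathcal D^i$ for $\mathcal D$ with $z'$ in position $i$. As in EEP, the same $\mathbf r$ is used on all of these sets, and the output may depend on the order of the points.

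All functions are measurable, and the loss satisfies $0\le\ell\le M$. Put

$$L(\mathcal D,z)=\ell(f_{\mathcal D,\mathbf r},z),\qquad G(\mathcal D,z)=\mathbf E_{\mathbf r}L(\mathcal D,z).$$

The gaps $R_{gen}-R_{emp}$ and $R_{gen}-R_{loo}$ are, respectively,

$$\Delta_{emp}=\frac1m\sum_{j=1}^m\big(\mathbf E_zL(\mathcal D,z)-L(\mathcal D,z_j)\big),\qquad
\Delta_{loo}=\frac1m\sum_{j=1}^m\big(\mathbf E_zL(\mathcal D,z)-L(\mathcal D^{\setminus j},z_j)\big).$$

Probabilities refer to the joint draw of $\mathcal D$ and $\mathbf r$, and $\delta\in(0,1)$.

### 2.2 Hypothesis Stability

**Definition 1** *The algorithm has* random hypothesis stability $\beta_m$ *if, for every $i$,*

$$\mathbf E\,|L(\mathcal D,z)-L(\mathcal D^{\setminus i},z)|\le\beta_m.\tag{1}$$

*It has* random pointwise hypothesis stability $\beta_m$ *if, for every $i$,*

$$\mathbf E\,|L(\mathcal D,z_i)-L(\mathcal D^{i},z_i)|\le\beta_m.\tag{2}$$

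**Theorem 2 (EEP, Theorems 9 and 12)** *Let $\Delta=\Delta_{loo}$ under (1), or $\Delta=\Delta_{emp}$ under (2). With probability at least $1-\delta$,*

$$\Delta\le\sqrt{\frac{2M^2+12Mm\beta_m}{m\delta}}.$$

### 2.3 Uniform Stability

**Definition 3** *The algorithm has* random uniform stability $\beta_m$ *if, for all $\mathcal D\in\mathcal Z^m$, $z$ and $i$,*

$$|G(\mathcal D,z)-G(\mathcal D^{\setminus i},z)|\le\beta_m.\tag{3}$$

*Likewise, $\beta_{m-1}$ bounds the change in $G$ when a second point is removed.*

Suppose now that $\mathbf r=(\mathbf r_1,\dots,\mathbf r_T)$ has independent components.

**Assumption R:** *Changing one component of $\mathbf r$ changes $L(\mathcal D,z)$ by at most $\rho$, for all $\mathcal D$ and $z$. In statements about $\Delta_{loo}$, the same holds for each $L(\mathcal D^{\setminus j},z)$.*

EEP use the second sentence implicitly, and it cannot be dropped. To see this, let the loss be $1/2$ on full training sets and a fair random bit on all others. Then $\beta_m=\beta_{m-1}=0$ and the first sentence holds with $\rho=0$, yet $\Delta_{loo}=1/2$ with probability $1/2$ for every $m$.

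**Theorem 4 (Main theorem; EEP, Theorem 15)** *Under (3) and Assumption R, each of the following holds with probability at least $1-\delta$:*

$$\Delta_{emp}\le2\beta_m+\left(\frac{M+4m\beta_m}{\sqrt{2m}}+\sqrt{2T}\rho\right)\sqrt{\log(2/\delta)},\tag{4}$$

$$\Delta_{loo}\le\beta_m+\left(\frac{M+2m\beta_{m-1}+2m\beta_m}{\sqrt{2m}}+\sqrt{2T}\rho\right)\sqrt{\log(2/\delta)}.\tag{5}$$

*In particular, if $\beta_m\le\beta_{m-1}$, the numerator in (5) may be replaced by $M+4m\beta_{m-1}$.*

## 3. Stability and Generalization through Centered Sums

### 3.1 Informal Reasoning

Suppose that the $j$-th term of either gap is computed entirely with a model that has not seen $z_j$. The term then has mean zero in $z_j$, whatever the other points are, and stability makes the substitution cheap. We obtain a sum $S=\sum_jg_j$ in which each term is centered in its own variable.

For any function $\varphi$, the quantity $\mathbf E[S\varphi(S)]$ is therefore a sum of expected covariances, each taken over a single point. The choice $\varphi(s)=s$ leads to Theorem 2, and $\varphi(s)=e^{\lambda s}$ leads to Theorem 4. Two training points are never interchanged, so asymmetry requires no attention.

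The ingredients have the following sources.

- The passage to a centered sum appears in Feldman and Vondrák (2018) and in Bousquet et al. (2020, Lemma 7). The latter also bound cross terms by resampling a point, under uniform stability.
- Bounding $\mathbf E[Se^{\lambda S}]$ by a multiple of $\mathbf Ee^{\lambda S}$ is the method of Chatterjee (2007). His Theorem 1.5 gives the tail bound corresponding to Lemma 6 below with twice the variance parameter, which is too large for (4) and (5).
- We save that factor by differentiating under a tilted measure. This device comes from the usual proof of the lemma of Hoeffding (1963), and Maurer (2012) applies it one coordinate at a time.
- Treating $\mathbf r$ conditionally on $\mathcal D$ is the approach of EEP. The telescoping sum in Lemma 6 is the standard Doob decomposition.

Our contribution is to combine these into a short proof that loses nothing in the constants.

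### 3.2 Random Hypothesis Stability

The following lemma is proved in Appendix A. It contains Lemmas 8 and 11 of EEP, where the constants are $2$ and $12$ in place of $1$ and $10$.

**Lemma 5** *Let $\Delta=\Delta_{loo}$ and let $\alpha_i$ be the left side of (1), or let $\Delta=\Delta_{emp}$ and let $\alpha_i$ be the left side of (2). With $\bar\alpha=\frac1m\sum_i\alpha_i$,*

$$\mathbf E\Delta^2\le\frac{M^2}{m}+10M\bar\alpha .$$

Since $\bar\alpha\le\beta_m$, Markov's inequality applied to $\Delta^2$ gives Theorem 2.

### 3.3 Random Uniform Stability

For a function $F$ of independent variables $X_1,\dots,X_n$, let $\mathbf E_iF$ be its average over $X_i$ alone. Let $\operatorname{osc}_iF$ be the supremum of the changes in $F$ obtained by altering only the $i$-th argument.

**Lemma 6** *Let $S=g_1+\dots+g_n$, where the $g_i$ are bounded functions of independent variables $X_1,\dots,X_n$. Suppose that, for every $i$,*

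$$\mathbf E_ig_i=0,\qquad\operatorname{osc}_ig_i\le a,\qquad\operatorname{osc}_iS\le c.$$

*Then $\mathbf Ee^{\lambda S}\le e^{\lambda^2nac/8}$ for all $\lambda\ge0$. In particular, this holds with $a=c$ and $S=F-\mathbf EF$ whenever $\operatorname{osc}_iF\le c$ for every $i$.*

To state our bound, we measure the effect of replacing one point on a model trained without another:

$$\eta=\sup_{i\ne j}\ \sup_{\mathcal D,z',z}\big|G(\mathcal D^{\setminus j},z)-G((\mathcal D^i)^{\setminus j},z)\big|,$$

with $\eta=0$ if $m=1$. The triangle inequality gives

$$\eta\le4\beta_m\qquad\text{and}\qquad\eta\le2\beta_{m-1}.\tag{6}$$

For the first bound, follow the chain $\mathcal D^{\setminus j},\ \mathcal D,\ \mathcal D^{\setminus i},\ \mathcal D^i,\ (\mathcal D^i)^{\setminus j}$. For the second, pass through the set with both positions empty.

**Theorem 7** *Assume (3) and Assumption R. Let $(\Delta,b)$ be either $(\Delta_{emp},2\beta_m)$ or $(\Delta_{loo},\beta_m)$. With probability at least $1-\delta$,*

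$$\Delta\le b+\sqrt{v\log(1/\delta)},\qquad\text{where}\quad v=\frac{M^2}{2m}+M\eta+2T\rho^2 .$$

Lemma 6 and Theorem 7 are proved in Appendix B. To deduce Theorem 4, note that $M^2+2Mm\eta\le(M+m\eta)^2$, so that

$$\sqrt v\le\frac{M+m\eta}{\sqrt{2m}}+\sqrt{2T}\rho .$$

The first bound in (6) now gives (4), and the second gives (5).

Theorem 7 says more than Theorem 4 in two respects. The leave-one-out bound can be stated without $\beta_{m-1}$. Also, the stability terms vanish as soon as $\beta_m\to0$, whereas (4) needs $\sqrt m\,\beta_m\to0$. For deterministic algorithms this is the rate that Feldman and Vondrák (2018) obtained through differential privacy.

## 4. Application to Subbagging

Subbagging averages the predictions of a base algorithm run on $T$ independent, uniformly chosen sets of $p$ training positions. Suppose that the base predictions lie in an interval of length $H$, on which the loss is $B$-Lipschitz. Suppose also that removing one of $p$ points moves every base prediction by at most $\gamma_p$.

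**Corollary 8** *For either gap $\Delta$ of the subbagged predictor, with probability at least $1-\delta$,*

$$\Delta\le\frac{2Bp\gamma_p}{m}+\sqrt{\left(\frac{M^2}{2m}+\frac{4MBp\gamma_p}{m}+\frac{2B^2H^2}{T}\right)\log\frac1\delta}.$$

**Proof** A given position belongs to each subsample with probability $p/m$, so (3) holds with $\beta_m=Bp\gamma_p/m$. Changing one subsample moves the average prediction by at most $H/T$, so we may take $\rho=BH/T$. Apply Theorem 7 with $\eta\le4\beta_m$. ■

As $m,T\to\infty$, this bound tends to zero when $p\gamma_p=o(m)$. Theorem 17 of EEP requires $p\gamma_p=o(\sqrt m)$.

## 5. Conclusions

The three general bounds of EEP follow from one step: withhold each point from the model tested on it, and then integrate over that point. The step treats the empirical and leave-one-out errors together and improves all three bounds. It does not reach the optimal dependence on $\beta_m$ found by Nguyen-Cung and Nguyen (2026a, 2026b). We do not know whether that rate has an equally short proof.

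## Appendix A. Proof of Lemma 5

In both cases,

$$\mathbf E\,|L(\mathcal D,z)-L(\mathcal D^i,z)|\le2\alpha_i.\tag{7}$$

In the leave-one-out case, pass through $\mathcal D^{\setminus i}$. In the empirical case, pass through the set that has the test point $z$ in position $i$. Either way, each of the two absolute differences has expectation $\alpha_i$, because the points are i.i.d.

Let $\mathcal D_j$ be $\mathcal D^{\setminus j}$ in the leave-one-out case, and $\mathcal D$ with $w$ in position $j$ in the empirical case. Put

$$g_j=\mathbf E_zL(\mathcal D_j,z)-L(\mathcal D_j,z_j),\qquad S=\frac1m\sum_jg_j.$$

Then $|g_j|\le M$ and $g_j$ has mean zero in $z_j$. For $i\neq j$, let a superscript $i$ denote replacement of $z_i$ by $z'$, and set $d_{ij}=\mathbf E|L(\mathcal D_j,z)-L(\mathcal D_j^i,z)|$.

- *Leave-one-out case.* The definition of $\alpha_j$ gives $\mathbf E|\Delta-S|\le\bar\alpha$. Passing through $\mathcal D$ and $\mathcal D^i$, and using (7), gives $d_{ij}\le2\alpha_i+2\alpha_j$.
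- *Empirical case.* Replacing $\mathcal D$ by $\mathcal D_j$ costs at most $2\alpha_j$ in mean at $z$, by (7), and $\alpha_j$ at $z_j$. Hence $\mathbf E|\Delta-S|\le3\bar\alpha$. Since $\mathcal D_j$ is an i.i.d. sample of size $m$, (7) also gives $d_{ij}\le2\alpha_i$.

For $i\ne j$, the variable $g_j^i$ does not involve $z_i$, so $\mathbf E[g_ig_j^i]=0$. Moreover $z_j$, like $z$, is independent of $(\mathcal D_j,\mathcal D_j^i,\mathbf r)$. Therefore

$$\mathbf E[g_ig_j]=\mathbf E[g_i(g_j-g_j^i)]\le M\,\mathbf E|g_j-g_j^i|\le2Md_{ij}.$$

Since $|\Delta+S|\le2M$, we conclude that

$$\mathbf E\Delta^2\le\mathbf ES^2+2M\,\mathbf E|\Delta-S|\le\frac{M^2}m+2M\Big(\frac1{m^2}\sum_{i\ne j}d_{ij}+\mathbf E|\Delta-S|\Big).$$

The bracket is at most $4\bar\alpha+\bar\alpha$ in the first case and $2\bar\alpha+3\bar\alpha$ in the second. ■

## Appendix B. Proofs of Lemma 6 and Theorem 7

**Proof of Lemma 6** Fix all variables except $X_i$, and let $\langle u\rangle_t=\mathbf E_i[ue^{tS}]/\mathbf E_i[e^{tS}]$, which is an expectation under a probability measure. Under any such measure, a variable confined to an interval has standard deviation at most half the interval's length. By the Cauchy–Schwarz inequality,

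$$\frac{d}{dt}\langle g_i\rangle_t=\langle g_iS\rangle_t-\langle g_i\rangle_t\langle S\rangle_t\le\frac a2\cdot\frac c2 .$$

As $\langle g_i\rangle_0=0$, it follows that $\mathbf E_i[g_ie^{\lambda S}]\le\frac{\lambda ac}{4}\mathbf E_i[e^{\lambda S}]$. Taking expectations and summing over $i$,

$$\frac{d}{d\lambda}\log\mathbf Ee^{\lambda S}=\frac{\sum_i\mathbf E[g_ie^{\lambda S}]}{\mathbf Ee^{\lambda S}}\le\frac{\lambda nac}{4}.$$

Integration from $0$ gives the claim. Boundedness justifies both differentiations.

For the last assertion, take $g_i=\mathbf E_{i+1}\cdots\mathbf E_n(F-\mathbf E_iF)$. These terms telescope to $F-\mathbf EF$ and satisfy $\mathbf E_ig_i=0$. Also $\operatorname{osc}_ig_i\le c$, since averaging does not increase oscillation. ■

**Proof of Theorem 7** Define the following functions of $\mathcal D$ alone:

$$g_j=\frac1m\Big(\mathbf E_zG(\mathcal D^{\setminus j},z)-G(\mathcal D^{\setminus j},z_j)\Big),\qquad S=\sum_{j=1}^mg_j .$$

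The $j$-th term of $\mathbf E_{\mathbf r}\Delta$ becomes $g_j$ when $G(\mathcal D,\cdot)$ is replaced by $G(\mathcal D^{\setminus j},\cdot)$. This replacement is made twice for $\Delta_{emp}$ and once for $\Delta_{loo}$. So (3) gives $\mathbf E_{\mathbf r}\Delta\le b+S$ for every $\mathcal D$.

For fixed $\mathcal D$, changing one $\mathbf r_t$ changes $\Delta$ by at most $2\rho$. By the last assertion of Lemma 6,

$$\mathbf E_{\mathbf r}e^{\lambda(\Delta-b)}\le e^{\lambda S}\,\mathbf E_{\mathbf r}e^{\lambda(\Delta-\mathbf E_{\mathbf r}\Delta)}\le e^{\lambda S}e^{\lambda^2T\rho^2/2}.\tag{8}$$

Since $\mathcal D^{\setminus j}$ does not involve $z_j$, we have $\mathbf E_jg_j=0$ and $\operatorname{osc}_jg_j\le M/m$. For $i\ne j$ we have $\operatorname{osc}_ig_j\le2\eta/m$, and hence $\operatorname{osc}_iS\le M/m+2\eta$. Averaging (8) over $\mathcal D$ and applying Lemma 6 to $S$ gives

$$\mathbf Ee^{\lambda(\Delta-b)}\le\exp\left\{\frac{\lambda^2M(M/m+2\eta)}8+\frac{\lambda^2T\rho^2}2\right\}=e^{\lambda^2v/4}.$$

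Markov's inequality with $\lambda=2\varepsilon/v$ yields $\mathbb P(\Delta-b\ge\varepsilon)\le e^{-\varepsilon^2/v}$. Take $\varepsilon=\sqrt{v\log(1/\delta)}$. ■
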